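# AR-sieve Bootstrap for High-dimensional Time Series with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how weak the factors of an $N$-dimensional time series of length $T$ can be for an AR-sieve bootstrap of mean statistics to work. Bi, Shang, Yang and Zhu proved validity when the factor strength $\theta$ equals $N$, and left weaker factors open. We construct a factor-based AR-sieve bootstrap that is valid when $\theta\gg 1+\sqrt{N/T}$, under standard tail conditions. If the noise has only finite variance, the same threshold is reached up to an arbitrarily small power of $T$. The factors may have unequal strengths, and the approximation holds jointly over many linear combinations. Lower bounds show that no resampling scheme can improve the order of the threshold. For the original procedure, we prove validity when $\theta\gg1+N/T$ and compute its asymptotic error when $\theta$ is proportional to $N/T$.

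## 1 Introduction

The bootstrap of Efron (1979) replaces the derivation of a sampling distribution by simulation. A standard extension to stationary time series is the autoregressive (AR) sieve bootstrap, which fits an autoregression of growing order $p$ and resamples its residuals (Bühlmann 1997). Its range of validity is described by Kreiss, Paparoditis and Politis (2011) for scalar series and by Meyer and Kreiss (2015) for vector series of fixed dimension.

When the dimension grows, the autoregression needs further structure. Adamek, Smeekes and Wilms (2023) assume sparse coefficients. Bi, Shang, Yang and Zhu (2021), henceforth BSYZ, assume a factor model. They estimate the $N\times r$ loading matrix $Q$ by the method of Lam, Yao and Bathia (2011) and apply the sieve to the estimated factors. Their main result, Theorem 4.1 of their revised version, gives validity for a linear combination of the mean of the common component. It assumes $Q^\top Q=NI_r$ and $p^{11/2}(N^{-1/2}+T^{-1/2})\to0$. Their simulations show coverage errors for weak factors, and they list that case as an open problem.

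Let $\theta$ be the smallest eigenvalue of $Q^\top Q$. The inferential theory for principal components under weak factors (Bai and Ng 2023; Choi and Yuan 2024; Fan, Yan and Zheng 2024) works above the level $\theta\asymp N/T$, where the loading space becomes estimable. The lower level $\sqrt{N/T}$ is known from subspace estimation in unbalanced matrices (Cai and Zhang 2018; Abbe, Fan and Wang 2022). Up to logarithms, it also appears in the signal conditions of Lyu and Yuan (2025) for sub-Gaussian noise. Recent bootstrap theory for factor models treats other statistics: regression coefficients (arXiv:2510.00947), location tests with the factors projected out (Wang, Huang and Feng 2026), and estimation errors under strong factors (Zhang, Barigozzi and Cho 2026). We know of no earlier extension of the theorem of BSYZ to weak factors.

In this article we prove three results.

1. A modified procedure is valid for $\theta\gg1+\sqrt{N/T}$ and all orders $p\to\infty$ with $p=o(\sqrt T)$, in every direction $c$ with $T\|Q^\top c\|^2\gg\|c\|^2$. For mixing noise with only two moments, the loss in the threshold is an arbitrarily small power of $T$.
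2. No procedure can weaken the order of either condition while keeping the other.
3. The original procedure is valid for $\theta\gg1+N/T$, in directions with $\|Q^\top c\|/\|c\|$ bounded away from zero and for slowly growing $p$. It can fail when $\theta\asymp N/T$.

The modification rests on the fact that the bootstrap does not need a consistent estimate of the loading space. It needs a subspace in which the factors dominate fresh noise, and an estimate of the single row $c^\top Q$. Several ingredients are borrowed. Projection on weights that are merely correlated with the loadings is due to Fan and Liao (2022). Power iteration on fresh blocks comes from Mitliagkas, Caramanis and Jain (2013) and Hardt and Price (2014). Lagged instruments are a classical remedy for errors in variables, and our lower bound uses the chi-square mixture method of Ingster and Suslina (2003).

Section 2 sets out the model and Section 3 the procedure. Section 4 states the results, and Section 5 concludes. Appendix A proves the theorems, Appendix B discusses the assumptions, and Appendix C contains the auxiliary lemmas.

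## 2 Factor model and AR-sieve representation

We observe
$$y_t=\mu+Qf_t+u_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
where $Q$ has rank $r$. As in BSYZ, $r$ is fixed and known. Limits are taken as $T\to\infty$. The quantities $N$, $\mu$, $Q$ and the law of $\{u_t\}$ may depend on $T$, while the law of $\{f_t\}$ does not.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_r$ for the $r$th singular value. The notation $a\gg b$ means $a/b\to\infty$, and constants $C$ do not depend on $T$. On a block of $n$ consecutive times,
$$\hat\Gamma_{xw}(k)=n^{-1}\sum_t(x_{t+k}-\bar x)(w_t-\bar w)^\top,\qquad \hat\Gamma_x=\hat\Gamma_{xx},$$
where the sum is over $t$ with $t$ and $t+k$ in the block. The factor strength and the signal-to-noise ratio of a direction $c$ are
$$\theta=\sigma_r(Q)^2,\qquad b(c)=\|Q^\top c\|/\|c\|.$$

Let $\Gamma(k)=\mathbb Ef_{t+k}f_t^\top$ and $\Omega=\sum_{k\in\mathbb Z}\Gamma(k)$. Suppose that $\sum_k\|\Gamma(k)\|<\infty$ and that the spectral density is positive definite at every frequency. Then (Wiener and Masani 1958; Cheng and Pourahmadi 1993)
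$$f_t=\sum_{l\ge1}A_lf_{t-l}+e_t,\qquad\sum_l\|A_l\|<\infty,\tag{2.1}$$
where $e_t$ is uncorrelated with the past and has covariance $\Sigma_e>0$. With $A(1)=I-\sum_lA_l$, it follows that $A(1)\Omega A(1)^\top=\Sigma_e$.

The *AR-sieve bootstrap* of a series $g_1,\dots,g_n$ solves the Yule–Walker equations
$$\sum_{l=1}^p\hat A_l\hat\Gamma_g(j-l)=\hat\Gamma_g(j),\qquad 1\le j\le p.$$
It draws $e_t^*$ independently from the centred residuals of $g_t-\bar g$ at times $p+1,\dots,n$. It returns the stationary solution of $g_t^*=\sum_l\hat A_lg_{t-l}^*+e_t^*$. This operation commutes with invertible linear maps of $g_t$.

The mean statistic of BSYZ and its bootstrap version are
$$S=T^{-1/2}\sum_{t=1}^TQf_t,\qquad S^*=T^{-1/2}\sum_{t=1}^Ty_t^*.$$
They sum over $T-p$ terms, which changes nothing below.

## 3 Factor-based AR-sieve bootstrap for weak factors

### 3.1 Conditions for estimating the common factors

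**Assumption 3.1 (factors).** The process $\{f_t\}$ is strictly stationary with mean zero, and:

(i) $\sum_k\|\Gamma(k)\|<\infty$, and $\sum_k\Gamma(k)e^{-ik\omega}$ is positive definite for every $\omega$;

(ii) $T^{-1/2}\sum_{t\le T}f_t\to N(0,\Omega)$ in law, and $\mathbb E\|\sum_{t\le n}\{f_{t+k}f_t^\top-\Gamma(k)\}\|^2\le Cn$ for all $n\ge1$ and $k\ge0$;

(iii) $M_f=\sum_{k=1}^{k_0}\Gamma(k)\Gamma(k)^\top$ is nonsingular for a prescribed $k_0$.

**Assumption 3.2 (noise).** The $u_t$ are centred, serially uncorrelated and independent of $\{f_t\}$, with $\|\mathbb Eu_tu_t^\top\|\le C$. Their $\psi$-mixing coefficients satisfy $\sum_{j\ge1}\psi(j)\le C$.

Here $\psi(j)$ is the supremum of $|\mathbb P(A\cap A')/\{\mathbb P(A)\mathbb P(A')\}-1|$ over $t$, $A\in\sigma(u_s:s\le t)$ and $A'\in\sigma(u_s:s\ge t+j)$. The noise need not be stationary, and only two moments are required.

### 3.2 The procedure

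Fix an integer $J\ge0$ and put $m=\lfloor T/(2J+4)\rfloor$. Cut the sample into consecutive blocks $\mathcal I_{-1},\mathcal I_0,\dots,\mathcal I_J$ of length $m$, followed by a main block $\mathcal I$ of length $n\ge T/2$. Let $Y_j$ be the $N\times m$ data matrix of $\mathcal I_j$, centred at its block mean.

**Step 1: A working subspace.** Let $\hat V$ hold the $r$ leading right singular vectors of $Y_{-1}^\top Y_0$. Let $\Xi$ be an $m\times r$ standard Gaussian matrix, independent of everything else. Let $\mathcal W_0$ be the column space of $Y_0(\hat V,\Xi)$. For $j=1,\dots,J$, compute $\hat\Gamma_y$ on $\mathcal I_j$ and set
$$\mathcal W_j=\operatorname{span}\{\hat\Gamma_y(k)w:\ w\in\mathcal W_{j-1},\ 1\le k\le k_0\}.$$
Let $B$ be an orthonormal basis matrix of $\mathcal W_J$. It has at most $2rk_0^J$ columns. The remaining steps use only $\mathcal I$.

**Step 2: Estimation of the factors.** Let $\hat O$ hold the $r$ leading eigenvectors of $B^\top\hat\Gamma_y(0)B$. Put $z_t=\hat O^\top B^\top(y_t-\bar y)$ and $\hat f_t=\hat\Gamma_z(0)^{-1/2}z_t$.

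**Step 3: Estimation of the loadings.** Put
$$C_y=(\hat\Gamma_{y\hat f}(k))_{k=1}^{k_0},\qquad C_f=(\hat\Gamma_{\hat f}(k))_{k=1}^{k_0},\qquad\hat Q=C_yC_f^\top(C_fC_f^\top)^{-1},$$
with the blocks placed side by side.

**Step 4: Bootstrap data.** Apply the AR-sieve bootstrap to $\{\hat f_t\}$, and set $y_t^*=\hat Qf_t^*$ for $t=1,\dots,T$.

The proofs show that all steps are well defined with probability tending to one. Otherwise the output is arbitrary. The symbols $\mathbb P^*$ and $\mathcal L^*$ denote probability and law given the data and $\Xi$.

## 4 Asymptotic theory

### 4.1 An additional regularity assumption

The following assumption is used only where it is mentioned.

**Assumption 4.1.** One of the following holds.

(i) The $u_t$ are independent, and $\mathbb E\exp(a^\top u_t)\le\exp(C\|a\|^2)$ for all $a\in\mathbb R^N$.

(ii) $u_t=D_u\zeta_t$ with $\|D_u\|\le C$. All the entries $\zeta_{it}$ are independent and centred, with $\mathbb E|\zeta_{it}|^{4+\eta}\le C$ for a fixed $\eta>0$.

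### 4.2 Bootstrap validity for mean statistics

Let $d_K$ be the Kolmogorov distance.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold, $p\to\infty$, $p=o(\sqrt T)$ and $\theta\to\infty$. Suppose also that either*

*(a) $\theta\gg T^{1/(2J+2)}\sqrt{N/T}$, or*

*(b) Assumption 4.1 holds and $\theta\gg\sqrt{N/T}$.*

*Then, for every sequence of vectors $c$ with $Tb(c)^2\to\infty$,*
$$d_K\big(\mathcal L^*(c^\top S^*),\mathcal L(c^\top S)\big)\overset p\to0.\tag{4.1}$$
*More generally, let $\mathcal C$ be a finite set of nonzero vectors, depending on $T$. Put $\ell=|\mathcal C|$, or $\ell=\log(2|\mathcal C|)$ if Assumption 4.1(i) holds. If $T\min_{c\in\mathcal C}b(c)^2\gg\ell$, then*
$$\sup_{(x_c)}\Big|\mathbb P^*(c^\top S^*\le x_c\ \ \forall c\in\mathcal C)-\mathbb P(c^\top S\le x_c\ \ \forall c\in\mathcal C)\Big|\overset p\to0.\tag{4.2}$$

With $J=0$, condition (a) reads $\theta\gg\sqrt N$, which already covers the case $\theta=N$ of BSYZ. The theorem puts no upper bound on $\|Q\|$ and does not tie $p$ to $N$. For sub-Gaussian noise and rows of $Q$ bounded away from zero, (4.2) covers all $N$ coordinates jointly when $\log N=o(T)$.

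**Remark 4.1.** The difference $\sqrt T\,c^\top(\bar y-\mu)-c^\top S$ has variance at most $C\|c\|^2$. Hence, if $b(c)\to\infty$, (4.1) also holds with the observable statistic $\sqrt T\,c^\top(\bar y-\mu)$ in place of $c^\top S$.

### 4.3 Optimality of the conditions

Fix $\sigma_0>0$, and take sequences $N\ge2$ and $\theta_0\ge b_0^2>0$. Let $c$ be the first coordinate vector. Let $\mathcal P_T$ be the class of models with $r=1$, $\mu=0$, $\theta\ge\theta_0$ and $b(c)\ge b_0$, in which the noise is i.i.d. Gaussian with covariance of norm at most 2 and
$$f_t=s_t+s_{t-1}/2+\sigma Z_t,\qquad\sigma\in\{0,\sigma_0\}.$$
Here the $s_t$ are uniform random signs, the $Z_t$ are standard normal, and all are independent. These models satisfy Assumptions 3.1, 3.2 and 4.1.

**Theorem 4.2.** *Suppose that one of the following holds:*

*(i) $Tb_0^2=O(1)$;*

*(ii) $\theta_0\le\sigma_0^{-2}$;*

*(iii) $\theta_0\le\frac1{10}\sqrt{N/T}$ and $b_0^2\le\frac1{20}T^{-1/2}$.*

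*Then there is $\epsilon>0$ such that every estimator $\hat G$ of a distribution, possibly randomized, satisfies*
$$\liminf_{T\to\infty}\ \sup_{\mathbb P\in\mathcal P_T}\mathbb P\big\{d_K(\hat G,\mathcal L(c^\top S))>\epsilon\big\}>0.$$

Since $\sigma_0$ is arbitrary, (ii) covers every bounded $\theta_0$. Case (iii) allows $Tb_0^2\to\infty$, so its obstruction is distinct from that of (i). Theorems 4.1(a) and 4.2(iii) together identify the critical exponent.

**Corollary 4.3.** *Let $\theta\asymp N^\nu$ and $T\asymp N^\tau$ with $\nu,\tau>0$. If $\nu>(1-\tau)/2$, our bootstrap with a large enough fixed $J$ satisfies (4.1) under Assumptions 3.1 and 3.2, for every $c$ with $Tb(c)^2\to\infty$. If $\nu<(1-\tau)/2$, no bootstrap has this property, even for Gaussian noise.*

**Remark 4.2.** The statement in BSYZ bounds $\|Q^\top c\|$ but not $\|c\|$. Some bound on $\|c\|$ must be read into it. Adding to $c$ a large vector orthogonal to the columns of $Q$ leaves their hypotheses and target unchanged, but inflates $c^\top\hat Q$. Theorems 4.1 and 4.2(i) show that $Tb(c)^2\to\infty$ is the right restriction.

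### 4.4 The original procedure under weak factors

The procedure of BSYZ uses the whole sample. It takes the matrix $\hat Q^o$ of the $r$ leading eigenvectors of $\hat M\hat M^\top$, where $\hat M=(\frac T{T-k}\hat\Gamma_y(k))_{k=1}^{k_0}$. It applies the AR-sieve bootstrap to $z_t=\hat Q^{o\top}y_t$ and returns $y_t^*=\hat Q^oz_t^*$.

**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 hold, and let $S^*$ come from the procedure of BSYZ.*

*(a) Suppose $\|Q\|^2=O(\theta)$. Either assume $\mathbb Eu_{it}^4\le C$ and put $\varepsilon=(1+N/\sqrt T)/\theta$, or impose Assumption 4.1 and put $\varepsilon=(1+N/T)/\theta$. Then (4.1) holds whenever*
$$p\to\infty,\qquad p(T^{-1/2}+\varepsilon)\to0,\qquad Tb(c)^2\gg1+N\varepsilon/\theta.$$

*(b) Let $r=k_0=1$, $\Gamma(0)=1$ and $\Gamma(1)=\rho$, and let the $u_t$ be i.i.d. $N(0,I_N)$. Let $N\gg T$ and $\theta=N/(\kappa T)$ for a fixed $\kappa>0$. Take $c=Q/\|Q\|$ and $p\to\infty$ with $p^2=o(\min(T,\theta))$. Then $\mathcal L(c^\top S/\sqrt\theta)\to N(0,\Omega)$, whereas $\mathcal L^*(c^\top S^*/\sqrt\theta)\to N(0,\gamma^2\Omega)$ in probability. Here*
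$$\gamma=\frac{(\kappa+\rho\beta)(\kappa+\beta)}{2\kappa\beta+\rho(\kappa^2+\beta^2)}\in(0,1),$$
*and $\beta$ is the root of larger modulus of $\beta^2-\rho\beta-\kappa(1+\kappa)=0$.*

For $\theta=N$, part (a) relaxes the order condition of BSYZ to $p=o(\min(N,\sqrt T))$. Under Assumption 4.1, with $b(c)$ bounded away from zero and $p$ growing slowly, it needs only $\theta\gg1+N/T$.

Part (b) shows that this range cannot be enlarged. For example, $\kappa=1$ and $\rho=-1/2$ give $\gamma\approx0.24$, so the bootstrap standard error is about a quarter of the true one. Theorem 4.1(b) applies to every model in part (b).

## 5 Conclusions and discussions

The factor strength needed to bootstrap mean statistics in all directions with $Tb(c)^2\to\infty$ is of order $1+\sqrt{N/T}$. The original procedure stops at $1+N/T$. In the simulation design of BSYZ, $Tb(c)^2$ is of order $TN^{\nu-1}$. Theorem 4.2(i) is therefore consistent with the loss of accuracy they report for small $\nu$ and large $N/T$.

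Three questions remain.

1. We do not determine what happens when $\theta$ is a large constant multiple of $\sqrt{N/T}$.
2. Theorem 4.2(iii) concerns directions with a small signal. A single direction with larger $b(c)$ may tolerate weaker factors.
3. Our results are asymptotic, and we have not measured the finite-sample cost of splitting the sample.

## Appendix A. Technical proofs of theorems

Write $Q^+=(Q^\top Q)^{-1}Q^\top$, $P=QQ^+$ and $P_\perp=I-P$. Note that $\|Q^+\|=\theta^{-1/2}$.

**Proof of Theorem 4.1.** By the definition of $\psi$, the joint law of the $J+3$ noise blocks is bounded by $(1+\psi(1))^{J+2}$ times the product of their marginal laws. The theorem asserts that certain events have vanishing probability, and the law of $S$ does not involve the noise. We may therefore assume that the noise blocks are independent. On each block, we apply Lemma C.1 conditionally on the factors, $\Xi$ and the earlier blocks.

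*The working subspace.* For a subspace $\mathcal W$ with projection $P_{\mathcal W}$, put $\lambda(\mathcal W)=1/\sigma_r(P_{\mathcal W}Q)$. This is the smallest norm of a matrix $L$ with rows in $\mathcal W$ and $LQ=I_r$. The minimum is attained by the pseudoinverse of $P_{\mathcal W}Q$.

Suppose that $W=QK+P_\perp E$ has its columns in $\mathcal W$, where $K$ is an invertible $r\times r$ matrix. The choice
$$L=(Q^\top Q)^{-1}K^{-\top}W^\top=Q^++(Q^\top Q)^{-1}K^{-\top}E^\top P_\perp$$
shows that
$$\lambda(\mathcal W)\le\theta^{-1/2}+\theta^{-1}\|K^{-1}\|\,\|E\|.\tag{A.1}$$

Put $\lambda_j=\lambda(\mathcal W_j)$ and $\alpha=\sqrt{N/T}/\theta$. In both cases of the theorem, $\alpha\to0$. We show that $\lambda_J=o_P(1)$.

Let $x_t=f_t+Q^+u_t$, so that $y_t-\mu=Qx_t+P_\perp u_t$. With centred block matrices, this reads $Y_j=QX_j+P_\perp U_j$. Since $\theta\to\infty$, Lemma C.1 gives $X_jX_j^\top/m\to\Gamma(0)>0$ in probability.

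In case (a), apply (A.1) to $W=Y_0\Xi$. Given the data, $K=X_0\Xi$ has independent $N(0,X_0X_0^\top)$ columns, so $\|K^{-1}\|=O_P(m^{-1/2})$. Also $\mathbb E\|U_0\Xi\|_F^2\le CmN$. Thus
$$\lambda_0=O_P(\theta^{-1/2}+\alpha\sqrt T).$$

In case (b), write
$$Y_{-1}^\top Y_0=X_{-1}^\top Q^\top QX_0+U_{-1}^\top P_\perp U_0.$$
The first term has the same row space as $X_0$. Its $r$th singular value is at least $\theta\sigma_r(X_{-1})\sigma_r(X_0)$, which is of order $\theta T$. Apply Lemma C.2(i) given $U_{-1}$, and then once more to $U_{-1}$. This bounds the second term by $O_P(\sqrt T(\sqrt N+\sqrt T))=o_P(\theta T)$.

By Lemma C.3, the component of $\hat V$ orthogonal to the row space of $X_0$ is $o_P(1)$. Hence $\|(X_0\hat V)^{-1}\|=O_P(m^{-1/2})$. Applying (A.1) to $W=Y_0\hat V$ gives
$$\lambda_0=O_P(\theta^{-1/2}+\alpha)=o_P(1).$$

In both cases $\lambda_0=o_P(\sqrt T)$. Suppose that $\lambda_{j-1}=o_P(\sqrt T)$, and let $L$ attain $\lambda_{j-1}$. On $\mathcal I_j$, put $g_t=f_t+Lu_t$. For $1\le k\le k_0$,
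$$\hat\Gamma_y(k)L^\top=Q\hat\Gamma_{xg}(k)+P_\perp\hat\Gamma_{ug}(k),$$
and Lemma C.1 gives
$$\hat\Gamma_{xg}(k)=\Gamma(k)+O_P\Big(\frac{1+\lambda_{j-1}}{\sqrt T}\Big),\qquad\|\hat\Gamma_{ug}(k)\|=O_P\Big((1+\lambda_{j-1})\sqrt{N/T}\Big).$$
The columns of $W=\sum_{k=1}^{k_0}\hat\Gamma_y(k)L^\top\Gamma(k)^\top$ lie in $\mathcal W_j$. The corresponding $K=\sum_k\hat\Gamma_{xg}(k)\Gamma(k)^\top$ tends to the nonsingular matrix $M_f$. So (A.1) yields
$$\lambda_j=O_P\big(\theta^{-1/2}+\alpha(1+\lambda_{j-1})\big),$$
and the induction continues.

In case (b), this gives $\lambda_J=o_P(1)$ at once. In case (a), it gives $\lambda_J=O_P(\theta^{-1/2}+\alpha+\alpha^{J+1}\sqrt T)$. This is $o_P(1)$, because condition (a) says exactly that $\alpha^{J+1}\sqrt T\to0$.

*The factors.* We now work on $\mathcal I$, whose noise is independent of $B$. Put $w_t=B^\top u_t$, a vector of bounded dimension. The centred matrix with columns $B^\top(y_t-\bar y)$ is the sum of two terms. The first has the same column space as $B^\top Q$, and its $r$th singular value is at least of order $\sqrt n/\lambda_J$. The second has norm $O_P(\sqrt n)$. By Lemma C.3,
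$$\sigma_r(\hat O^\top B^\top Q)\ge(1-o_P(1))/\lambda_J.$$

Therefore $R=(\hat O^\top B^\top Q)^{-1}\hat O^\top$ satisfies $\|R\|=o_P(1)$. Redefine
$$g_t=RB^\top(y_t-\mu)=f_t+Rw_t.$$
Then $n^{-1}\sum_t\|g_t-f_t\|^2=o_P(1)$. Expanding $\hat\Gamma_g$ and applying Lemma C.1 to the autocovariances of $f$ and $w$, we obtain
$$\sum_{k=0}^p\|\hat\Gamma_g(k)-\Gamma(k)\|=O_P\big(p/\sqrt T+\|R\|^2\big)=o_P(1).\tag{A.2}$$
So Lemma C.5 applies to $\{g_t\}$.

By construction, $\hat f_t=H(g_t-\bar g)$ with $H\hat\Gamma_g(0)H^\top=I_r$. Hence $H$ and $H^{-1}$ are $O_P(1)$, and $y_t^*=\hat QHg_t^*$.

*The loadings.* Write $y_t-\mu=Qg_t+v_t$, where $v_t=u_t-QRw_t$. Then $C_y=QH^{-1}C_f+C_v$ with $C_v=(\hat\Gamma_{vg}(k)H^\top)_{k=1}^{k_0}$. It follows that
$$\hat QH-Q=C_vC_f^\top(C_fC_f^\top)^{-1}H.\tag{A.3}$$
By (A.2) and Assumption 3.1(iii), the matrix multiplying $C_v$ is $O_P(1)$.

Let $h_t$ stack $f_t$ and $w_t$, so that $g_t=(I_r,R)h_t$. For $1\le k\le k_0$, Lemma C.1 gives $\|\hat\Gamma_{wh}(k)\|=O_P(T^{-1/2})$. We claim that also
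$$\max_{c\in\mathcal C}\|c^\top\hat\Gamma_{uh}(k)\|/\|c\|=O_P(\sqrt{\ell/T}).\tag{A.4}$$
For $\ell=|\mathcal C|$, apply Lemma C.1 with the matrix whose rows are $c^\top/\|c\|$.

Under Assumption 4.1(i), take a unit vector $c$. The vector $h_t$ is determined by the conditioning variables and the noise before time $t+k$. The exponential supermartingale inequality therefore gives, for each coordinate $i$ and all $x,K'>0$,
$$\mathbb P\Big(\Big|\sum_tc^\top u_{t+k}h_{it}\Big|>x,\ \sum_t\|h_t\|^2\le K'n\Big)\le2\exp\{-x^2/(4CK'n)\}.$$
Since $\sum_t\|h_t\|^2=O_P(n)$, a union bound controls the uncentred part of (A.4). Centring adds three products of partial means. The partial means of $h_t$ are $O_P(1)$. Those of $c^\top u_t$ are $O_P(\sqrt{\ell/T})$ uniformly over $\mathcal C$, by the same union bound. This proves (A.4).

Combining these bounds with (A.3) gives
$$\max_{c\in\mathcal C}\frac{\|c^\top(\hat QH-Q)\|}{\|Q^\top c\|}=O_P\Big(\frac{\sqrt{\ell/T}}{\min_{\mathcal C}b(c)}+\frac1{\sqrt T}\Big)=o_P(1).$$
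Lemma C.6 now yields (4.2). The case $|\mathcal C|=1$ is (4.1). ∎

**Proof of Theorem 4.2.** In each case we construct two mixtures of models in $\mathcal P_T$ with three properties. The target law is constant within each mixture. The Kolmogorov distance between the two targets has a positive limit, which we call $3\epsilon$. The total variation distance, TV, between the two mixtures stays below a constant less than one.

This suffices. For large $T$, $\hat G$ cannot be within $\epsilon$ of both targets, so the two error probabilities sum to at least $1-\mathrm{TV}$.

(i) Take $\sigma=0$, noise covariance $I_N$, and $Q=(b',\sqrt{\theta_0},0,\dots,0)^\top$ with $b'=b_0$ or $b'=2b_0$. After division by $b_0$, the targets converge to $N(0,\Omega)$ and $N(0,4\Omega)$. By convexity, the Kullback–Leibler divergence is at most $\frac12b_0^2\sum_t\mathbb Ef_t^2=O(1)$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6) completes this case.

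(ii) Take $Q=\sqrt{\theta_0}\,c$. Compare $\sigma=0$ and noise covariance $I_N+\sigma_0^2QQ^\top$ with $\sigma=\sigma_0$ and noise covariance $I_N$. The data have the same law in both models. The long-run variances of the factor are $9/4$ and $9/4+\sigma_0^2$.

(iii) Take $\sigma=0$, noise covariance $I_N$, and $Q^\top=(b',\sqrt{\theta_0}\,a^\top)$. Here $a$ is uniform on $\{\pm(N-1)^{-1/2}\}^{N-1}$, and $b'=b_0$ or $b'=2b_0$. The targets are those of (i). We compare each mixture with pure standard Gaussian noise.

Let $(\tilde a,\tilde f)$ be an independent copy of $(a,f)$, and put $X=\sum_tf_t\tilde f_t$. Integrating the squared likelihood ratio gives
$$1+\chi^2=\mathbb E\exp\{(b'^2+\theta_0a^\top\tilde a)X\}.$$

The vector $(f_1,\dots,f_T)$ is the image of $T+1$ independent signs under a linear map of norm at most $3/2$. Hence $\mathbb Ee^{xX}\le e^{vx^2/2}$ for all real $x$, where $v=(3/2)^4(T+1)$. For $T\ge6$ we have $v\le6T$. Also $\mathbb Ee^{xa^\top\tilde a}\le\mathbb Ee^{xZ/\sqrt{N-1}}$ for a standard normal $Z$. Therefore
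$$1+\chi^2\le\mathbb E\exp\Big\{\frac v2\Big(b'^2+\frac{\theta_0Z}{\sqrt{N-1}}\Big)^2\Big\}\le e^{vb'^4}\Big(1-\frac{2v\theta_0^2}{N-1}\Big)^{-1/2}\le\frac{e^{0.24}}{\sqrt{0.76}}<1.5.$$
Each mixture is thus within $\frac12\sqrt{\chi^2}<0.36$ of pure noise in total variation. Hence $\mathrm{TV}<0.72$. ∎

**Proof of Theorem 4.4(a).** Let $U$ be the $N\times T$ noise matrix. Lemma C.2 gives $\|U\|^2=O_P(T\theta\varepsilon)$. Hence $\sup_k\|\hat\Gamma_u(k)\|=O_P(\theta\varepsilon)$. We also have $N/T\le\theta\varepsilon$.

By Lemma C.1, $\hat M$ differs by $O_P(\theta\sqrt\varepsilon)$ from $(Q\frac T{T-k}\hat\Gamma_f(k)Q^\top)_{k=1}^{k_0}$. The latter matrix has rank $r$, and its $r$th singular value is at least of order $\theta$.

Let $\hat\Lambda$ be the diagonal matrix of the $r$ leading singular values of $\hat M$. Let $\hat V_1,\dots,\hat V_{k_0}$ be the $N\times r$ blocks of the corresponding right singular vectors. Lemma C.3 gives
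$$\|\hat\Lambda^{-1}\|=O_P(\theta^{-1}),\qquad\|P_\perp\hat Q^o\|+\max_k\|P_\perp\hat V_k\|=O_P(\sqrt\varepsilon).$$

Put $L=(\hat Q^{o\top}Q)^{-1}\hat Q^{o\top}$. Then $L=Q^++LP_\perp$, with $\|LP_\perp\|=O_P(\sqrt{\varepsilon/\theta})$. Let $g_t=f_t+Lu_t$. Both $T^{-1}\sum_t\|Lu_t\|^2$ and $\sup_k\|L\hat\Gamma_u(k)L^\top\|$ are $O_P(\varepsilon)$. By Lemma C.1,
$$\sum_{|k|\le p}\|L\hat\Gamma_{uf}(k)\|=O_P\Big(pT^{-1/2}+p\sqrt{\varepsilon/\theta}\sqrt{N/T}\Big)=O_P\big(p(T^{-1/2}+\varepsilon)\big).$$
So Lemma C.5 applies to $\{g_t\}$. Moreover $y_t^*=\hat PQg_t^*$, where $\hat P=\hat Q^o\hat Q^{o\top}$.

With $a=P_\perp c$,
$$\|c^\top(\hat PQ-Q)\|\le\|Q^\top c\|\,\|Q^+(\hat P-I)Q\|+\|a^\top\hat Q^o\|\,\|Q\|.$$
Since $\|Q\|^2=O(\theta)$, the first term is $O_P(\sqrt\varepsilon)\|Q^\top c\|$. For the second, use $\hat Q^o=\sum_k\frac T{T-k}\hat\Gamma_y(k)\hat V_k\hat\Lambda^{-1}$ together with
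$$a^\top\hat\Gamma_y(k)\hat V_k=a^\top\hat\Gamma_{uf}(k)Q^\top\hat V_k+a^\top\hat\Gamma_u(k)P\hat V_k+a^\top\hat\Gamma_u(k)P_\perp\hat V_k.$$
By Lemma C.1, these three terms are $\|c\|$ times $O_P(\sqrt{\theta/T})$, $O_P(T^{-1/2})$ and $O_P(\sqrt{N\varepsilon/T})$, respectively. Hence
$$\|a^\top\hat Q^o\|\,\|Q\|=\|c\|\,O_P\Big(\sqrt{(1+N\varepsilon/\theta)/T}\Big)=o_P(\|Q^\top c\|).$$
Lemma C.6 completes the proof. ∎

**Proof of Theorem 4.4(b).** The assumptions imply $0<|\rho|<1$. Put $\delta=T^{-1/2}+\theta^{-1/2}$. On $\mathbb R^T$, let $\Pi$ be the centring projection and let $\mathsf Z$ be the shift $(x_1,\dots,x_T)\mapsto(0,x_1,\dots,x_{T-1})$. We work on the range of $\Pi$. Let $Y$ be the centred data matrix, and define
$$\phi_0=T^{-1/2}\Pi(f_1,\dots,f_T)^\top,\quad\phi_1=\Pi\mathsf Z\phi_0,\quad G=\frac{Y^\top Y}{T\theta},\quad G'=\Pi\mathsf ZG\mathsf Z^\top\Pi.$$

For Gaussian noise with $N\ge T$, we have $\|U^\top U-NI\|=O_P(\sqrt{NT})$ and $\|c^\top U\|=O_P(\sqrt T)$. Consequently
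$$G=\phi_0\phi_0^\top+\kappa\Pi+O_P(\delta),\qquad c^\top Y/\sqrt{T\theta}=\phi_0^\top+O_P(\delta).$$

Write the polar decomposition as $Y=\sqrt{T\theta}\,OG^{1/2}$. Then $\hat M\hat M^\top$ is proportional to $OG^{1/2}G'G^{1/2}O^\top$. Let $v$ be the leading unit eigenvector of $G^{1/2}G'G^{1/2}$, and put $w=G^{-1/2}v$. Then $\hat Q^o=Ov$, so
$$c^\top\hat Q^o=\phi_0^\top w+O_P(\delta),\qquad z_t-\bar z=\sqrt{T\theta}\,(Gw)_t.\tag{A.5}$$

With $\iota$ the first coordinate vector of $\mathbb R^T$, direct calculation gives
$$\Pi\mathsf Z\Pi\mathsf Z^\top\Pi=\Pi-(1+T^{-1})\Pi\iota\iota^\top\Pi.$$
Both $\iota^\top\phi_0$ and $\iota^\top\phi_1$ are $O_P(T^{-1/2})$. Thus, up to errors of norm $O_P(\delta)$, both $G$ and $G'$ are block diagonal with respect to $\mathcal V=\operatorname{span}(\phi_0,\phi_1)$ and its complement. On the complement their norms are at most $\kappa$. On $\mathcal V$ they equal
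$$G_0=\phi_0\phi_0^\top+\kappa I\qquad\text{and}\qquad G_1=\phi_1\phi_1^\top+\kappa I.$$
After a further $O_P(\delta)$ perturbation within $\mathcal V$, we may take $\|\phi_0\|=\|\phi_1\|=1$ and $\phi_0^\top\phi_1=\rho$.

Either root $\beta$ of the quadratic satisfies
$$G_0(\kappa\phi_0+\beta\phi_1)=\beta(\beta\phi_0+\kappa\phi_1),\qquad G_1(\beta\phi_0+\kappa\phi_1)=\beta(\kappa\phi_0+\beta\phi_1).$$
So the eigenvalues of $G_1G_0$ on $\mathcal V$ are the squared roots. The root $\beta$ of larger modulus has the sign of $\rho$, and $\beta^2=\rho\beta+\kappa(1+\kappa)>\kappa^2$. The leading eigenvalue $\beta^2$ is therefore separated from all others by a fixed gap.

The matrix square root is Lipschitz on matrices with spectrum bounded away from zero. By eigenvector perturbation and the normalization $w^\top Gw=1$, we get, up to sign and an error $O_P(\delta)$,
$$w=\frac{\kappa\phi_0+\beta\phi_1}{\sqrt{d}},\qquad Gw=\frac{\beta(\beta\phi_0+\kappa\phi_1)}{\sqrt{d}},\qquad d=\beta\{2\kappa\beta+\rho(\kappa^2+\beta^2)\}>0.$$

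By (A.5), $z_t-\bar z=\sqrt{\theta/d}\,\beta g_t$, where $g_t$ differs from $x_t=\beta f_t+\kappa f_{t-1}$ by $O_P(\delta)$ in root mean square. Since $|\beta|>\kappa$, the process $x_t$ satisfies Assumption 3.1(i)–(ii), with long-run variance $(\beta+\kappa)^2\Omega$. The Cauchy–Schwarz inequality and Lemma C.1(i) give
$$\sum_{k=0}^p|\hat\Gamma_g(k)-\Gamma_x(k)|=O_P(p\delta)=o_P(1).$$
Lemma C.5 therefore applies. Since $c^\top\hat Q^o\to(\kappa+\rho\beta)/\sqrt d$ in probability, the bootstrap limit is $N(0,\gamma^2\Omega)$.

Finally,
$$1-\gamma=\frac{(1-\rho)\kappa(\beta-\kappa)}{2\kappa\beta+\rho(\kappa^2+\beta^2)}.$$
The denominator, $\beta-\kappa$ and $\beta+\kappa$ all have the sign of $\rho$, and $\kappa+\rho\beta>0$. Hence $0<\gamma<1$. ∎

## Appendix B. Discussion of the assumptions

Assumption 3.1(i) combines the summability condition of BSYZ, with exponent zero in place of one, and the spectral lower bound in their Lemma 4.1. Assumption 3.1(iii) is their rank condition, without distinct eigenvalues.

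Assumption 3.1(ii) holds under their conditions of four moments and $\sum_j\psi(j)^{1/2}<\infty$. The central limit theorem is classical, and the variance bound follows by splitting the indices as in the proof of Lemma C.1(iii). It also holds for linear processes with summable coefficients and i.i.d. innovations with four moments.

BSYZ state their mixing condition for $y_t$ and pass it to $f_t$. We state it for $u_t$, uniformly in $N$, and need no mixing of $f_t$. We make no assumption on the Yule–Walker estimators or on the empirical law of the innovations.

## Appendix C. Auxiliary lemmas and proofs

### C.1 Results for the factor model

In the first two lemmas, $U$ is the noise matrix of a block of length $n$, and $D,D'$ are deterministic matrices with $N$ columns. The bounds on $U$ remain true after centring. Put $s_f^2=n^{-1}\sum_t\|f_t\|^2$, which is $O_P(1)$.

**Lemma C.1.** *Under Assumptions 3.1 and 3.2, $\mathbb E\|DU\|_F^2\le Cn\|D\|_F^2$, and:*

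*(i) $\mathbb E\|\hat\Gamma_f(k)-\Gamma(k)\|\le Cn^{-1/2}$ for $0\le k\le\sqrt n$;*

*(ii) $\mathbb E\{\|D\hat\Gamma_{uf}(k)\|_F\mid f\}\le Cs_f\|D\|_Fn^{-1/2}$ for all $k\in\mathbb Z$;*

*(iii) $\mathbb E\|D\hat\Gamma_u(k)D'^\top\|_F\le C\|D\|_F\|D'\|_Fn^{-1/2}$ for $k\ge1$.*

*Proof.* The first bound follows from the bounded covariances. In (i) and (iii), centring adds three products of partial means. By the Cauchy–Schwarz inequality, their expected norms are $O(n^{-1})$ and $O(n^{-1}\|D\|_F\|D'\|_F)$, respectively. It remains to treat the uncentred sums. Part (i) then follows from Assumption 3.1(ii), since the bias is $O(k/n)$.

For (ii), write $\hat\Gamma_{uf}(k)=n^{-1}\sum_tu_t\check f_t^\top$. The sequence $\check f$ is obtained from $f$ by centring, shifting and centring again, and none of these operations increases the sum of squares. The terms are conditionally uncorrelated, which gives the bound.

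For (iii), recall that integrable functions $X,X'$ of the noise, separated by $j\ge1$ time steps, satisfy
$$|\mathbb EXX'-\mathbb EX\,\mathbb EX'|\le\psi(j)\,\mathbb E|X|\,\mathbb E|X'|.\tag{C.1}$$
For unit vectors $a,a'$, put $X_t=(a^\top u_{t+k})(a'^\top u_t)$. Then $\mathbb EX_t=0$, and $\mathbb EX_t^2\le C$ by (C.1).

If $s>t+k$, then $|\mathbb EX_tX_s|\le C\psi(s-t-k)$. If $t<s\le t+k$, separate the centred factor $a'^\top u_t$ from the other three, and then separate the factor at time $s+k$. This gives $|\mathbb EX_tX_s|\le C\psi(s-t)$. Hence $\mathbb E(\sum_tX_t)^2\le Cn$. Summing over the rows of $D$ and $D'$ proves (iii). ∎

**Lemma C.2.** *(i) Under Assumption 4.1, $\mathbb E\|DU\|\le C\|D\|(\sqrt q+\sqrt n)$ if $D$ has $q$ rows.*

*(ii) Under Assumption 3.2 and $\mathbb Eu_{it}^4\le C$, we have $\|U\|^2=O_P(n+N\sqrt n)$.*

*Proof.* Under Assumption 4.1(i), $a^\top DUa'$ is sub-Gaussian with variance proxy $C\|D\|^2$ for unit vectors $a,a'$. A union bound over $1/4$-nets of the two spheres gives (i).

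Under Assumption 4.1(ii), we use Theorem 1.1 of Vershynin (2011). It states that $\mathbb E\|DZ\|\le C_\eta(\sqrt q+\sqrt n)$ when $D$ has $q$ rows and norm at most one, and $Z$ has $n$ columns and independent centred entries with $(4+\eta)$th moments at most one.

For (ii), (C.1) shows that each entry of $UU^\top$ has variance $O(n)$. Thus $\|UU^\top-\mathbb EUU^\top\|_F=O_P(N\sqrt n)$, while $\|\mathbb EUU^\top\|\le Cn$. ∎

**Lemma C.3** (a form of Wedin's bound). *Let $M=M_0+E$, where $M_0$ has rank $r$ and $\|E\|\le\sigma_r(M_0)/2$. Then $\sigma_r(M)\ge\sigma_r(M_0)/2$. The matrix of the $r$ leading left singular vectors of $M$ has a component of norm at most $2\|E\|/\sigma_r(M_0)$ orthogonal to the column space of $M_0$. The same holds for the right singular vectors and the row space.*

*Proof.* The first claim is Weyl's inequality. The left singular vectors equal $M\hat V\hat\Lambda^{-1}$, and the projection on the orthogonal complement annihilates $M_0$. Transpose to obtain the last claim. ∎

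### C.2 Results for the AR-sieve bootstrap

The next inequality goes back to Baxter (1963). We include a proof by the localization method of Sjöstrand (1995).

**Lemma C.4.** *Under Assumption 3.1(i), for all $p$ and all row vectors $a_1,\dots,a_p$,*
$$\sum_{l=1}^p\|a_l\|\le C\sum_{j=1}^p\Big\|\sum_{l=1}^pa_l\Gamma(j-l)\Big\|.$$

*Proof.* Let $\mathcal Ta$ be the sequence of inner sums, and extend all sequences by zero. The spectral lower bound gives $\|\mathcal Ta\|_2\ge\lambda\|a\|_2$, with $\lambda>0$ independent of $p$.

For an integer $h\ge1$, put $\chi_i(l)=(1-|l/h-i|)_+$ and $\|a\|_{(h)}=\sum_{i\in\mathbb Z}\|\chi_ia\|_2$. Since $\sum_i\chi_i=1$,
$$\|a\|_{(h)}\le\sum_l\|a_l\|\le\sqrt{2h}\,\|a\|_{(h)}.$$
The function $\chi_i-\chi_i(\cdot+k)$ is bounded by $\min(1,|k|/h)$ and is supported on two open intervals of length $2h$. Each of these meets the supports of at most four of the $\chi_{i'}$. Hence
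$$\sum_i\|\mathcal T(\chi_ia)-\chi_i\mathcal Ta\|_2\le8\sum_k\|\Gamma(k)\|\min(1,|k|/h)\,\|a\|_{(h)}.$$
Fix $h$ so large that the coefficient on the right is at most $\lambda/2$. Summing $\lambda\|\chi_ia\|_2\le\|\mathcal T(\chi_ia)\|_2$ over $i$ gives $\frac\lambda2\|a\|_{(h)}\le\|\mathcal Ta\|_{(h)}$. ∎

We use two facts about a nondegenerate Gaussian law in fixed dimension (Bhattacharya and Ranga Rao 1976, Chapter 1). Weak convergence to it is uniform over convex sets. The $s$-neighbourhood of the boundary of any convex set has measure at most $Cs$.

**Lemma C.5.** *Let $\{x_t\}$ be strictly stationary and centred, and let it satisfy Assumption 3.1(i) with autocovariances $\Gamma_x$ and long-run variance $\Omega_x$. Let $T/2\le n\le T$, $p\to\infty$ and $p=o(\sqrt T)$. Suppose that*
$$n^{-1}\sum_{t=1}^n\|g_t-x_t\|^2=o_P(1),\qquad\Delta=\sum_{k=0}^p\|\hat\Gamma_g(k)-\Gamma_x(k)\|=o_P(1).$$
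*Then the conditional law of $\xi^*=T^{-1/2}\sum_{t\le T}g_t^*$ converges to $N(0,\Omega_x)$ in probability, uniformly over convex sets.*

*Proof.* The sample block Toeplitz matrix of order $p+1$ is within $2\Delta$ of its population version. It is therefore positive definite with probability tending to one. On that event the fitted autoregression is causal. With innovation covariance
$$\hat\Sigma=\hat\Gamma_g(0)-\sum_l\hat A_l\hat\Gamma_g(l)^\top,$$
its stationary covariance is $\hat\Gamma_g(0)$ (Whittle 1963).

Let $A_l$ and $\Sigma_e$ be as in (2.1) for $\{x_t\}$, and put $E_k=\hat\Gamma_g(k)-\Gamma_x(k)$. Subtracting the population equations from the sample equations gives, for $1\le j\le p$,
$$\sum_{l\le p}(\hat A_l-A_l)\Gamma_x(j-l)=E_j-\sum_{l\le p}\hat A_lE_{j-l}+\sum_{l>p}A_l\Gamma_x(j-l).$$
Put $d_p=\sum_{l\le p}\|\hat A_l-A_l\|$. Lemma C.4, applied row by row, gives
$$d_p\le C\Delta(1+d_p)+C\sum_{l>p}\|A_l\|.$$
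Hence $d_p=o_P(1)$. It follows that $\sum_l\|\hat A_l\|=O_P(1)$, and that $\hat A(1)\to A(1)$ and $\hat\Sigma\to\Sigma_e$ in probability.

Extend $g_t-\bar g$ by zero, and form the residuals $\hat e_t$ for $1\le t\le n+p$. They sum to zero, and $n^{-1}\sum_t\hat e_t\hat e_t^\top=\hat\Sigma$. The residuals with $t\le p$ or $t>n$ involve only the first and last $p$ values of $g_t-\bar g$. By Young's inequality, their sum of squares is $O_P(p)+o_P(n)$.

The covariance $\Sigma^*$ of $e_t^*$ therefore tends to $\Sigma_e$ in probability. With probability tending to one, $\Sigma^*\le2\hat\Sigma$, and then $\mathbb E^*\|g_t^*\|^2\le2\operatorname{tr}\hat\Gamma_g(0)$.

Stationarity and finite variance give $\max_t\|x_t\|=o_P(\sqrt n)$. The same bound then holds for $g_t$ and for $\hat e_t$. By Lindeberg's theorem, the conditional law of $T^{-1/2}\sum_{t\le T}e_t^*$ tends to $N(0,\Sigma_e)$ in probability. Finally,
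$$\sum_{t=1}^Te_t^*=\hat A(1)\sum_{t=1}^Tg_t^*+\sum_{l=1}^p\hat A_l\sum_{t=1}^T(g_t^*-g_{t-l}^*).$$
Each inner sum in the last term telescopes to at most $2p$ terms. So that term has conditional $L^2$ norm $O_P(p)=o_P(\sqrt T)$. The result follows from $A(1)\Omega_xA(1)^\top=\Sigma_e$. ∎

**Lemma C.6.** *Let Assumption 3.1 hold. Suppose that $S^*=\tilde Q\xi^*$, where $\xi^*$ satisfies the conclusion of Lemma C.5 with $\Omega_x=\Omega$, and $\tilde Q$ is fixed under $\mathbb P^*$. If*
$$\epsilon_T=\max_{c\in\mathcal C}\frac{\|c^\top(\tilde Q-Q)\|}{\|Q^\top c\|}=o_P(1),$$
*then (4.2) holds.*

*Proof.* For real $s$, define the convex set
$$\mathcal K_s=\{z\in\mathbb R^r:\ c^\top Qz\le x_c+s\|Q^\top c\|\ \text{ for all }c\in\mathcal C\}.$$
Fix $s>0$. On the event $\epsilon_T\|\xi^*\|\le s$, the bootstrap event in (4.2) lies between $\{\xi^*\in\mathcal K_{-s}\}$ and $\{\xi^*\in\mathcal K_s\}$. Moreover $\mathbb P^*(\epsilon_T\|\xi^*\|>s)=o_P(1)$. The target event is $\{T^{-1/2}\sum_tf_t\in\mathcal K_0\}$.

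Every point of $\mathcal K_s\setminus\mathcal K_{-s}$ is within $2s$ of the boundary of $\mathcal K_s$, since a step of length $2s$ along some $Q^\top c$ leaves $\mathcal K_s$. The two Gaussian facts above therefore bound the supremum in (4.2) by $Cs+o_P(1)$. Letting $s\downarrow0$ completes the proof. ∎
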